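# One Heavy Pattern Removes the Spurious States of a Hebbian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic networks that store random unbiased patterns by the weighted Hebb rule, one pattern having weight $G>1$ and the others weight at most $1$. For any finite number of patterns and $G\ge G_*\approx1.32$, we prove that the free energy has no spurious minimum of any kind above an explicit temperature $T_c(G)$, which decays like $1/\log G$. This threshold is exact when three patterns have weight $1$. When all the other weights equal $1$, the threshold persists for $\alpha N$ patterns on $N$ neurons, for $\alpha$ small depending on $G$ and the temperature. In an explicit temperature range above $T_c(G)$, the only minima are then those of the stored patterns, and the dynamics reaches one of them within $O(N)$ sweeps from every initial configuration. Below $T_c(G)$ it can be trapped for an exponentially long time.

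## 1. Introduction

The Hebb rule creates minima of the free energy besides those of the stored patterns. Amit, Gutfreund and Sompolinsky found that, for finitely many patterns, mixture states become stable below $T\approx0.46$ [1]. For extensively many patterns, their replica calculation also gives a spin-glass state at every temperature where retrieval is possible [2].

Marzban and Viswanathan [3] proposed to lower the threshold $0.46$ by storing one extra pattern with a weight $G>1.32$. They found the temperature $T_c(G)$ at which this pattern destabilises the symmetric mixture of three others, and concluded that no spurious state survives above it. Their evidence covers symmetric mixtures and a numerical sample of asymmetric mixtures of three patterns. It leaves open general mixtures, a growing number of patterns, and the convergence time.

Networks with a few weighted patterns were studied numerically in refs.[4,5], and the capacity with one exceptional weight was computed by the replica method in ref.[6]. For equal weights and many patterns, rigorous work constructs local minima near patterns or mixtures and locates the global minima [7–9]. These results do not exclude further local minima.

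We prove that $T_c(G)$ is the threshold for all spurious states, whatever the finite number of patterns. We also prove that, with enough patterns, no other choice of weights in $[1,G]$ does better. We then go beyond the setting of ref.[3]. For equal remaining weights and a small positive load, we find every local minimum in a temperature range above $T_c(G)$. We show that the worst-case convergence time changes from exponential to polynomial at this temperature. For $1<G<G_*$ we obtain a range free of spurious states, but not its exact lower end.

Section 2 defines the model, and section 3 derives constraints on stable states. The critical temperatures are found in section 4. Sections 5 and 6 treat extensive load and the dynamics, and the last section collects the conclusions.

## 2. The weighted Hebb rule

There are $N$ neurons $s_i=\pm1$ and $d=p+1$ patterns, whose entries $\sigma_i^\mu$, $0\le\mu\le p$, are independent uniform signs. The synapses are
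$$J_{ij}=\frac1N\sum_\mu g_\mu\sigma_i^\mu\sigma_j^\mu,\qquad g_0=G>1,\qquad 0<g_1,\dots,g_p\le1 .$$
We call pattern $0$ *heavy* and the others *light*. Neuron $i$ flips at rate $(1+e^{2\beta s_ih_i})^{-1}$, where $h_i=\sum_{j\ne i}J_{ij}s_j$ and $\beta=1/T$. One unit of time is thus one sweep.

Put $\tau_\mu=T/g_\mu$. We measure the overlaps $m_\mu(s)=N^{-1}\sum_i\sigma_i^\mu s_i$ through $X_\mu(s)=m_\mu(s)/\tau_\mu$. In these units, the Gaussian transformation of the partition function gives the free energy (multiplied by $\beta$, and up to a constant)
$$f_N(x)=\frac12\sum_\mu\tau_\mu x_\mu^2-\frac1N\sum_i\log\cosh(x\cdot\sigma_i),\qquad x\in\mathbb R^d .$$
Its mean $f=Ef_N$ is its large-$N$ limit at fixed $p$. With $w=\operatorname{sech}^2$, the mean field equations and the stability matrix of $f$ are
$$\tau_\mu x_\mu=a_\mu(x):=E[\sigma^\mu\tanh(x\cdot\sigma)],\qquad A_{\mu\nu}=\tau_\mu\delta_{\mu\nu}-E[\sigma^\mu\sigma^\nu w(x\cdot\sigma)].$$

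A *state* is a solution of these equations. It is *stable* if $A$ is positive semidefinite, and *strictly stable* if $A$ is positive definite. Every local minimum is stable. Pattern $\mu$ is *active* if $x_\mu\ne0$. A *Mattis state* has one active pattern, and a *spurious state* has at least two. By symmetry, we take all $x_\mu\ge0$ in sections 3 and 4.

We write $C=E\,w(x\cdot\sigma)$ and $\Lambda(z)=\sinh z/z$. The function $\Lambda$ is increasing and log-convex for $z>0$. Define $b>0$ by $\Lambda(2b)=G$.

## 3. Stability

The heavy pattern acts through the entry $A_{00}=T/G-C$. Every stable state satisfies
$$C\le T/G,\qquad\text{hence}\qquad a_\mu\ge Tx_\mu\ge GCx_\mu\quad(\mu\ge1).\tag{1}$$
To use this, let $R$ be real, put $\theta=\tanh^2R$, and define
$$\psi_R(z)=\frac{\tanh(z+R)+\tanh(z-R)}2=\frac{\sinh2z}{\cosh2z+\cosh2R}=\frac{(1-\theta)\tanh z}{1-\theta\tanh^2z}.$$
For $z>0$ we have $0<\psi_R\le\tanh z$. Since $\coth2z=\tanh z+1/\sinh2z$,
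$$\psi_R'=2\psi_R\coth2z-2\psi_R^2=w(z)+2(\tanh z-\psi_R)\Big(\psi_R-\frac1{\sinh2z}\Big).\tag{2}$$

**One pattern:**

The first form of (2) gives $\psi_R'\ge2\psi_R/\sinh2z$. With $R=\sum_{\nu\ne\mu}x_\nu\sigma^\nu$ we have $a_\mu=E\psi_R(x_\mu)$ and $C=E\psi_R'(x_\mu)$. Therefore, at every point $x$,
$$|a_\mu|\le C\,\Lambda(2x_\mu)\,|x_\mu|.\tag{3}$$
By (1), every active light pattern of a stable state has $x_\mu\ge b$.

**Two patterns:**

For $x_\mu\ge x_\nu>0$, put $u=x_\mu+x_\nu$ and $v=x_\mu-x_\nu$, and let $R$ be the field of the remaining patterns. Then
$$a_\mu+a_\nu=E\psi_R(u),\qquad 2C=E[\psi_R'(u)+\psi_R'(v)].\tag{4}$$

**Lemma 1.** *No stable state has exactly two active patterns.*

*Proof.* Here $a_\mu=\psi_{x_\nu}(x_\mu)$, so (2) gives
$$A_{\mu\mu}=a_\mu(1/x_\mu-2\coth2x_\mu)+2a_\mu^2<2a_\mu^2,$$
and likewise for $\nu$. But $A_{\mu\nu}=\frac12(\tanh^2u-\tanh^2v)=2a_\mu a_\nu$. Hence $A$ is not positive semidefinite. ∎

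**Lemma 2.** *Let $G\ge1.319$. Any two active light patterns of a stable state satisfy $x_\mu,x_\nu>0.66$, $u>1.72$ and $\Lambda(u)\ge1.2\,G$.*

*Proof.* We use the values
$$\Lambda(1.32)=1.3167\ldots,\qquad\Lambda(1.72)=1.5713\ldots,\qquad\Lambda(1.75)=1.5945\ldots$$
Since $\Lambda(u-v)\ge G$, we have $2x_\nu=u-v>1.32$. If $v\ge0.43$, log-convexity gives $\Lambda(u)/\Lambda(u-v)\ge\Lambda(1.75)/\Lambda(1.32)>1.2$, and the claims follow.

Suppose then that $v<0.43$, so that $t=\tanh v$ has $t^2<1/6$. Put
$$\kappa=\operatorname{sech}u,\qquad n=1-\theta\tanh^2u,\qquad r=\frac{(1-t^2)(1+\theta t^2)}{(1-\theta t^2)^2}\ge(1-t^2)(1+3\theta t^2).$$
Differentiating the last expression for $\psi_R$ gives
$$\frac{\psi_R'(u)+\psi_R'(v)}{\psi_R(u)}=\frac{F-\kappa^2}{\tanh u},\qquad F=\frac{2\kappa^2}n+nr .$$
We claim that $F\ge2\sqrt{1.9}\,\kappa>2.75\kappa$ for every $R$. For $r\ge0.95$ this is the inequality of arithmetic and geometric means.

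If $r<0.95$, then $t^2>0.05$. Hence $v>0.22$, $u>1.54$ and $\kappa<0.41$. The lower bound on $r$ is concave in $t^2\in[0,1/6]$, so $r\ge\min\{1,\frac56(1+\theta/2)\}$. As $r<1$ and $\theta\ge1-n$, this gives $r\ge\frac5{12}(3-n)$, and so $n>0.72$. The function $2\kappa^2/n+\frac5{12}n(3-n)$ increases on $[0.72,1]$, because there
$$\tfrac5{12}n^2(3-2n)>0.3369>2\kappa^2 .$$
At $n=0.72$ it equals $2\kappa^2/n+0.95n$. This proves the claim.

Averaging over $R$ and using (1) and (4), we obtain
$$G\le\frac{2\Lambda(u)}{2.75-\operatorname{sech}u}.$$
For $u\ge1.32$ the right side increases, since its logarithmic derivative is at least $(\coth u-1/u)-0.5/2.25>0.39-0.23$. At $u=1.72$ it is less than $1.31$. So $u>1.72$ and $\operatorname{sech}u<0.35$, whence $\Lambda(u)\ge1.2\,G$. ∎

## 4. Critical temperatures

The symmetric mixture of three patterns with amplitude $y$ is described by
$$T_3(y)=\frac{\tanh y+\tanh3y}{4y},\qquad C_3(y)=\frac{3w(y)+w(3y)}4,\qquad\Gamma(y)=\frac{T_3(y)}{C_3(y)}.$$
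The function $T_3$ decreases from $1$ to $0$. The difference $T_3-w$ has the sign of $\sinh4y-4y(2\cosh2y-1)$. In the Taylor series of this expression, the first nonzero coefficient is negative and all the others are positive. So $T_3-w$ has a single positive root $y_*$, and is positive beyond it. At $y=0.939$, to five decimals,
$$\tanh y=0.73476,\quad w=0.46012,\quad T_3=0.45997,\quad C_3=0.34864,\quad\Gamma=1.31931.\tag{5}$$
In particular $y_*>0.939$.

**Lemma 3.** *The function $\Gamma$ increases strictly to infinity on $[0.8,\infty)$. For $y\ge0.939$,*
$$\Lambda\big(0.79/T_3(y)\big)<1.2\,\Gamma(y),\qquad\Gamma(y)+1.67\,T_3(y)>2.\tag{6}$$

*Proof.* Put $t=\tanh y$ and $\omega=-T_3'/T_3$. Differentiation gives
$$-C_3'/C_3\ge2t,\qquad \omega\le\frac1y-\frac{1-t^2}{1+t}=\frac1y-(1-t).$$
Thus $\Gamma'/\Gamma\ge2t-\omega>2t-1/y>0$ for $y\ge0.8$, and $\Gamma\to\infty$.

Now let $y\ge0.939$, so that $y\omega\le0.061+0.939t\le1.023t$. Put $U=0.79/T_3$. Since $yT_3$ increases, (5) gives $1.7175\le U\le1.83y$, and so $\coth U\le1.067$. Therefore
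$$(\log\sinh U)'=U\omega\coth U\le1.83\cdot1.023\cdot1.067\,t<2t.$$
Hence $C_3\sinh U$ decreases. Its initial value is below $0.94<1.2\cdot0.79$, which gives the first inequality.

The second holds at $y=0.939$. Since $\omega\le1.09t$, its left side has derivative at least $(1.319\cdot0.91-1.67\cdot0.46\cdot1.09)t>0$. ∎

Put $G_*=\Gamma(y_*)\approx1.32$, and note that $G_*>1.319$. For $G\ge G_*$, let $y\ge y_*$ solve $\Gamma(y)=G$, and define $T_c(G)=T_3(y)$. This is the curve tabulated in ref.[3]. For $G>1$ define $T_M(G)=\tanh b/b$.

**Theorem 1.** *Let $p$ be arbitrary, $g_0=G>1$ and $0<g_1,\dots,g_p\le1$.*

*(a) If $G\ge G_*$ and $T>T_c(G)$, then $f$ has no stable spurious state.*

*(b) If $G\ge G_*$ and $0<T<T_c(G)$, any three patterns of weight $1$ form a strictly stable symmetric mixture.*

*(c) For every $G>1$, there is no stable spurious state when $T>\tanh(2b)/(2b)$.*

*(d) A pattern of weight $1$ has strictly stable Mattis states exactly when $T<T_M(G)$. The heavy pattern has them for all $T<G$.*

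*Proof of (a).* Suppose that $x$ is stable and spurious. By Lemma 2 and (6), any two active light patterns have $u>0.79/T_c$. Hence
$$a_\mu+a_\nu\ge Tu>0.79.\tag{7}$$
Four light patterns cannot be active, because
$$a_1+a_2+a_3+a_4\le E|\sigma^1+\sigma^2+\sigma^3+\sigma^4|=\tfrac32<2\cdot0.79 .$$
By Lemma 1, two cases remain.

**Three light patterns, with or without the heavy one:**

Label them $1,2,3$. Put $Z=x_1+x_2+x_3=3\bar x$, $z_\mu=Z-2x_\mu$ and $\psi=\psi_{x_0}$. The $z_\mu$ have mean $\bar x$, and $\bar x>0.86$ by Lemma 2. For $\{\lambda,\mu,\nu\}=\{1,2,3\}$,
$$a_\mu+a_\nu=\tfrac12[\psi(Z)+\psi(z_\lambda)],\qquad4C=\psi'(Z)+\sum_\mu\psi'(z_\mu).$$
By (7), $\psi(z)>0.58$ at each of the points $z=Z,z_1,z_2,z_3$. So these points are positive, with $\tanh z>0.58$ and $1/\sinh2z<0.58$. The second form of (2) then gives $\psi'(z)\ge w(z)$.

Where $\tanh z>1/\sqrt3$, the function $w$ is convex and $\tanh$ is concave. Jensen's inequality yields
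$$C\ge C_3(\bar x),\qquad3\bar xT\le a_1+a_2+a_3\le3\bar x\,T_3(\bar x).$$
Since $T>T_3(y)$, we get $\bar x<y$. But then $G\le T/C\le\Gamma(\bar x)<\Gamma(y)=G$, a contradiction.

**Two light patterns and the heavy one:**

Let $x_1\ge x_2$. Put $Z=x_0+x_1+x_2$, $z_\mu=Z-2x_\mu$ and $t_\mu=\tanh z_\mu$. For $\{\lambda,\mu,\nu\}=\{0,1,2\}$,
$$a_\mu+a_\nu=\tfrac12(\tanh Z+t_\lambda).\tag{8}$$
In particular, (7) gives $t_0>0.58$.

Suppose first that $x_0\ge x_1$. Then (8) gives $a_0\ge a_1\ge a_2$, so
$$0<Tz_0\le a_1+a_2-Ga_0\le(1-G/2)(a_1+a_2).$$
Thus $G<2$ and $2-G\ge4Tz_0/(1+t_0)$. The function $z/(1+\tanh z)=z(1+e^{-2z})/2$ increases, and it exceeds $0.419$ when $\tanh z=0.58$. Hence $2-G>1.67\,T_3(y)$, contrary to (6).

Suppose now that $x_0<x_1$, and put $S=1/\tau_0+1/\tau_1+1/\tau_2$. Test $A$ on the vector $(1/\tau_0,-1/\tau_1,1/\tau_2)$, keeping in the expectation only the signs $\pm(1,-1,1)$. This gives $0\le S-w(z_1)S^2/4$, that is,
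$$w(z_1)\,S\le4.\tag{9}$$
By the Cauchy–Schwarz inequality, the bound $a_1+a_2\le1$ and Lemma 2,
$$\frac1{\tau_1}+\frac1{\tau_2}=\frac{x_1}{a_1}+\frac{x_2}{a_2}\ge(\sqrt{x_1}+\sqrt{x_2})^2>1.72+2\sqrt{0.66\cdot1.06}>3.39 .$$
So $S>3.39(1+G/2)>16/3$, and (9) gives $|t_1|>1/2$.

By (8), $a_2<(1+t_1)/2$, so also $S\ge(1+G)x_2/a_2>3/(1+t_1)$. With (9) this gives $1-t_1<4/3$. Therefore $t_1>1/2$, and
$$a_0=\tfrac14(\tanh Z-t_0+t_1+t_2)>\tfrac14 .$$

We have $0<z_1<z_0$. By (8) and the mean field equations,
$$I:=\int_{z_1}^{z_0}(w(z)-\tau_1)\,dz=2(a_1-a_0)-2\tau_1(x_1-x_0)=2\Big(\frac{\tau_1}{\tau_0}-1\Big)a_0>0.159 .$$
On the other hand, (9) gives $\tau_1\ge(1+G)/S>0.57\,w(z_1)$. In the variable $s=\tanh z$, the integrand is $1-\tau_1/(1-s^2)\le0.43$. It is positive only if $s^2-t_1^2<0.43\,w(z_1)$. Since $s+t_1>1$, this forces $s-t_1<0.43\cdot\frac34$. Hence $I<0.43^2\cdot\frac34<0.139$, a contradiction. ∎

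*Proof of (b)–(d).* For (b), take the amplitude $y'>y$ with $T_3(y')=T$. The active block of $A$ has the double eigenvalue $T-w(y')>0$ and the larger eigenvalue $T-\frac14[w(y')+3w(3y')]$. The rest of $A$ is diagonal, with entries at least $T/G-C_3(y')$. These are positive because $\Gamma(y')>G$.

For (c), Lemma 1 shows that a stable spurious state has at least two active light patterns. They satisfy $u\ge2b$, and $Tu\le\tanh u$ by (4).

For (d), a Mattis state of weight $g$ has amplitude $z$ with $\tanh z/z=T/g$. Its matrix $A$ is diagonal, with least entry $T/G-w(z)$. This is positive exactly when $\Lambda(2z)>G/g$. ∎

Parts (b) and (c) imply $T_c\le\tanh(2b)/(2b)<T_M$, so the range $T_c<T<T_M$ is never empty. As $G\to\infty$, the definitions give $T_c\sim1/\log G$ and $T_M\sim2/\log G$. Some rounded values follow.

| $G$ | 1.32 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| $T_c$ | 0.46 | 0.34 | 0.29 | 0.20 | 0.13 |
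| $T_M$ | 0.88 | 0.73 | 0.63 | 0.43 | 0.27 |

With many patterns, other choices of weights in the same range cannot lower the threshold.

**Corollary.** *Let $G\ge G_*$ and $0<T<T_c(G)$. If $p$ is large enough, then for every choice of weights in $[1,G]$, the function $f$ has a strictly stable spurious state.*

*Proof.* Suppose that three weights equal $g\in[1,G]$. The computation in (b), with $T_3(y')=T/g$, gives a state with positive definite active block and $C<T/G$. By the implicit function theorem, such a state exists for all weight triples in an open neighbourhood of the compact diagonal of $[1,G]^3$. For large $p$, the pigeonhole principle supplies such a triple. ∎

## 5. Extensively many patterns

From now on $g_1=\dots=g_p=1$. Put $T_-=T_c(G)$ if $G\ge G_*$, and $T_-=\tanh(2b)/(2b)$ otherwise. All temperatures considered are below $1$. Distances are Euclidean, and constants never depend on $p$ or $N$.

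**Theorem 2.** *Fix $G$ and $T$ as in (a) or (b), and a sufficiently small $\varepsilon>0$. There are $\alpha,c>0$ such that, for large $N$ and $p+1\le\alpha N$, the following holds with probability at least $1-e^{-cN}$.*

*(a) If $G>1$ and $T_-<T<T_M$, then $f_N$ has exactly $2(p+1)$ local minima, one within $\varepsilon$ of each Mattis state.*

*(b) If $G\ge G_*$ and $0<T<T_c$, then $f_N$ has a local minimum within $\varepsilon$ of each of the $8\binom p3$ symmetric mixtures of three light patterns.*

We first make Theorem 1 uniform in the dimension. The danger comes from points with very many small overlaps, and the heavy pattern excludes these too. Note that $\|\nabla^2f\|\le1$. Also, $\nabla^2f$ is $\sqrt3$-Lipschitz, because $|w'|\le1$ and $E(v\cdot\sigma)^4\le3|v|^4$.

**Lemma 4.** *Let $T_-<T<T_M$ and $r>0$. There is an integer $k$ with the following property for all $p$. At every $x$ at distance at least $r$ from the Mattis states, either $|\nabla f(x)|\ge1/k$, or $\partial_e^2f(x)\le-1/k$ for some unit vector $e$ with at most $k$ nonzero components.*

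*Proof.* Otherwise, take a counterexample $x^k$, in some dimension, for each $k$. Bessel's inequality gives $\sum a_\mu^2\le1$, so $|x^k|$ is bounded. The direction of the heavy pattern gives $C(x^k)\le T/G+1/k$.

Since $\Lambda(b)<G$, (3) shows that for large $k$ every light component with $|x_\mu^k|\le b/2$ satisfies
$$|\partial_\mu f(x^k)|\ge(T-C\Lambda(b))\,|x_\mu^k|\ge c\,|x_\mu^k|.$$
These components therefore have total norm $O(1/k)$. Set them to zero.

Only boundedly many components remain. After relabelling the light patterns, a subsequence converges in a fixed finite dimension. By the Lipschitz bounds, the limit is a stable state at distance at least $r$ from the Mattis states. It is not the origin, where $A_{00}=T/G-1<0$. This contradicts Theorem 1. ∎

Next we compare $f_N$ with $f$ through their first two derivatives, an approach used for empirical risks in ref.[10]. Let $\Xi$ be the $N\times d$ matrix with rows $\sigma_i$.

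**Lemma 5.** *For $\eta>0$ there are $\alpha,c>0$ such that, for large $N$ and $d\le\alpha N$, with probability at least $1-e^{-cN}$,*
$$\|\Xi\|\le4\sqrt N,\qquad|\nabla f_N-\nabla f|\le\eta\ \text{ and }\ \|\nabla^2f_N-\nabla^2f\|\le\eta\quad\text{on }|x|\le5G/T.\tag{10}$$

*Proof.* For unit $v$ we have $Ee^{(v\cdot\sigma)^2/4}\le\sqrt2$. Markov's inequality and a $\frac12$-net of the sphere give, for any set $I$ of rows,
$$P(\|\Xi_I\|^2>4\lambda N)\le5^d\,2^{|I|/2}e^{-\lambda N/4}.$$
Taking $\lambda=4$ gives the first bound, and hence $\|\nabla^2f_N\|\le16$ everywhere. For small $\kappa=\kappa(\eta)$, a union bound also gives $\|\Xi_I\|^2\le\eta N/4$ for all $|I|\le\kappa N$.

If $|x-x'|\le\rho\le\kappa/16$, at most $\kappa N$ rows have $|\sigma_i\cdot(x-x')|>\sqrt\rho$. Therefore
$$\|\nabla^2f_N(x)-\nabla^2f_N(x')\|\le\eta/4+16\sqrt\rho .$$
So for small $\rho=\rho(\eta)$ it suffices to prove the last two bounds, with $\eta/2$, on a $\rho$-net of the ball.

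For fixed $x$ and unit $v$, both $\partial_v(f_N-f)$ and $\partial_v^2(f_N-f)$ are averages of $N$ independent centred variables with uniformly bounded exponential moments. By Bernstein's inequality, each exceeds $\eta/4$ in modulus with probability at most $2e^{-c(\eta)N}$. The net of points $x$ and a $\frac14$-net of directions $v$ give $e^{O(d)}$ pairs. A union bound finishes the proof for small $\alpha$. ∎

*Proof of Theorem 2.* Let $x^*$ range over the Mattis states in case (a), and over the mixtures in case (b). The lower bounds on their eigenvalues found in section 4 do not depend on $p$. Hence there are $c_0>0$ and $0<r_0\le1$ such that
$$\nabla^2f\ge2c_0\quad\text{on the disjoint balls }|x-x^*|\le r_0.\tag{11}$$
Let $r=\min(\varepsilon,r_0)$, and assume (10) with $\eta<c_0r/2$. On the ball of radius $r$ about $x^*$ we have $\nabla^2f_N\ge c_0$, and $f_N$ is larger on the boundary than at the centre. So the ball contains exactly one critical point, which is a minimum. This proves (b).

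For (a), take $k$ from Lemma 4 and require also $\eta\le\delta:=1/(2k)$. For $|x|>5G/T$ we have $|\nabla f_N|\ge(T/G)|x|-4>1$. Thus at every point outside the balls,
$$|\nabla f_N|\ge\delta,\quad\text{or}\quad\partial_e^2f_N\le-\delta\ \text{ for a unit }e\text{ with at most }k\text{ nonzero components}.\tag{12}$$
No such point is a local minimum. ∎

## 6. Convergence times

Write $X(t)=X(s(t))$.

**Theorem 3.** *Let $g_1=\dots=g_p=1$. Fix $G$ and $T$ as in (a) or (b), $\varepsilon>0$, and $0\le\phi<1/2$. There are $\alpha,c,K>0$ such that, for large $N$ and $p+1\le\alpha N$, the patterns have the following property with probability at least $1-e^{-cN}$. Each event concerning the trajectory has probability at least $1-e^{-cN}$.*

*(a) Let $G>1$ and $T_-<T<T_M$. From every initial configuration, $X(t)$ stays within $\varepsilon$ of a single, possibly random, Mattis state for all $KN\le t\le e^{cN}$. If the start is pattern $\mu$ with its spins flipped independently with probability $\phi$, this is the positive Mattis state of pattern $\mu$, and $KN$ may be replaced by $K$.*

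*(b) Let $G\ge G_*$, $0<T<T_c$ and $p\ge3$. From some initial configuration, $X(t)$ stays within $\varepsilon$ of a symmetric mixture of three patterns for all $t\le e^{cN}$.*

*Proof.* We work on the event (10), choosing $\eta$ and then $\alpha$ small.

**Bounded times:**

Fix $t_0,\zeta>0$. We claim that from any start, with probability $1-e^{-cN}$, $X(t)$ stays within $\zeta$ of the solution of
$$\tau_\mu\dot x_\mu=-\partial_\mu f(x),\qquad x(0)=X(0),\tag{13}$$
for all $t\le t_0$.

The processes $M_i(t)=s_i(t)-s_i(0)-\int_0^t(\tanh\beta h_i-s_i)\,dt'$ are martingales, bounded by $L=2+2t_0$. We have $|X|\le4G/T$, and $\beta h_i=\sigma_i\cdot X-\gamma s_i$ with $0\le\gamma\le\alpha G/T$. Hence, up to an error of norm at most $(\eta+4\gamma)t_0$,
$$m(t)=m(0)-\int_0^t\nabla f(X)\,dt'+\frac1N\Xi^{\mathsf T}M(t).$$

For a unit vector $v$ put $v_i=\sigma_i\cdot v$, so that $\sum_i v_i^2\le16N$. In $N^{-1}\sum_iv_iM_i$, the terms with $|v_i|>D$ contribute at most $16L/D$. The others form a martingale with jumps at most $2D/N$, occurring at total rate at most $N$. By Bernstein's inequality for martingales, its modulus exceeds $1/D$ before time $t_0$ with probability at most $2e^{-c(D,t_0)N}$.

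Take $D$ large, and then $\alpha$ small enough for a union bound over a $\frac12$-net of vectors $v$. Gronwall's inequality proves the claim.

**Trapping:**

Put $\|v\|_\tau^2=\sum\tau_\mu v_\mu^2\le|v|^2$. Choose $\rho$ so that $\|v\|_\tau\le2\rho$ implies $|v|\le\min(\varepsilon,r_0)$. By (11), the flow (13) started in $\{\|x-x^*\|_\tau\le\rho\}$ contracts $\|x-x^*\|_\tau$ at rate at least $2c_0$. Apply the claim on successive unit intervals with $\zeta=\rho(1-e^{-2c_0})$, and take a union bound. After decreasing $c$, we find that once $|X-x^*|\le\rho$, the process stays within $\varepsilon$ of $x^*$ for a time $e^{cN}$, with probability $1-e^{-cN}$.

For (b), draw independent spins with means $\tanh(\sigma_i\cdot x^*)$. Their overlap vector has mean within $\eta$ of $(\tau_\mu x^*_\mu)_\mu$, and total variance at most $\alpha$. So some configuration has $|X-x^*|\le\rho$, and (b) follows.

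For a noisy copy of pattern $\mu$, the Hessian bound (10) at $x=0$ puts the mean of $m(0)$ within $\eta$ of $(1-2\phi)e_\mu$. Hoeffding's inequality on a $\frac12$-net makes the fluctuation as small as we wish, with probability $1-e^{-cN}$. On the positive $\mu$-axis, the flow (13) converges to the Mattis state. Its dependence on the initial point is Lipschitz over bounded times, uniformly in $p$. The claim and the trapping estimate now give the second assertion of (a).

**Escape from all other regions:**

Let $\mathcal R$ be the set of configurations with $X$ within $\rho$ of a Mattis state. It remains to show that $\mathcal R$ is reached by time $KN$ from every start. We pass from the spins to $x$ by a Gaussian decomposition, as in ref.[11]. We then use the ground state transformation and the localisation formula of semiclassical analysis [12]. Hitting times for Langevin dynamics under conditions like (12) were studied in ref.[13].

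Let $\langle\cdot\rangle$ denote the average for the joint law of $(s,x)$ with density proportional to
$$\exp\Big(-\frac N2\sum_\mu\tau_\mu x_\mu^2+\sum_is_i\,\sigma_i\cdot x\Big).$$
The law of $s$ is the Gibbs measure $\pi$, and $x$ has density proportional to $e^{-Nf_N}$. Given $x$, the spins are independent. Given $s$, the vector $x$ is Gaussian, with mean $X(s)$ and total variance at most $\alpha G/T$. The dynamics is reversible for $\pi$, with Dirichlet form
$$\mathcal E(F)=\sum_i\big\langle\operatorname{Var}(F\mid s_j,\ j\ne i)\big\rangle .$$

Let $F(s)$ vanish on $\mathcal R$, with $\langle F^2\rangle=1$. Put $\varphi(x)=\langle F^2\mid x\rangle^{1/2}$, so that
$$\nabla\varphi^2=\sum_i\sigma_i\operatorname{Cov}(F^2,s_i\mid x).$$
For a single spin with probabilities $P$ and $1-P$,
$$|\operatorname{Cov}(F^2,s_i)|=2P(1-P)|F_+^2-F_-^2|\le2\sqrt{\operatorname{Var}(F)\,E F^2}.$$
Averaging over the other spins and using the Cauchy–Schwarz inequality, we get
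$$|\nabla\varphi|^2\le\|\Xi\|^2\sum_i\big\langle\operatorname{Var}(F\mid x,\ s_j,\ j\ne i)\,\big|\,x\big\rangle .$$
Conditioning on $x$ can only lower the mean variance. Hence
$$\langle|\nabla\varphi|^2\rangle\le16N\,\mathcal E(F).\tag{14}$$

Let $h$ be smooth and bounded, with bounded gradient, and let $e$ be a unit vector. Expanding $\langle(\partial_eh-\frac N2h\,\partial_ef_N)^2\rangle\ge0$ and integrating by parts gives
$$\langle(\partial_eh)^2\rangle\ge\Big\langle h^2\Big[\frac{N^2}4(\partial_ef_N)^2-\frac N2\partial_e^2f_N\Big]\Big\rangle.\tag{15}$$
Take $h=\varphi$ and sum over the coordinate directions. Since $\partial_e^2f_N\le1$,
$$\langle|\nabla\varphi|^2\rangle\ge N^2\Big(\tfrac14\langle\varphi^2|\nabla f_N|^2\rangle-\tfrac\alpha2\Big).\tag{16}$$

To use the negative curvature, take (12) with $r=\rho/2$, and let $B$ be the union of the balls of radius $r$ about the Mattis states. Let $\mathcal N$ be a $\delta/64$-net within the set of unit vectors with at most $k$ nonzero components. We can choose it with $\log|\mathcal N|=O(\log N)$. Put $q_e=\partial_e^2f_N$ and $q=\min_{e\in\mathcal N}q_e$. Outside $B$, either $|\nabla f_N|\ge\delta$ or $q\le-\delta/2$.

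With $\lambda=N^{1/4}$, define positive functions $\chi_e$ by
$$\chi_e^2=\exp(-\lambda q_e)\Big/\sum_{e'\in\mathcal N}\exp(-\lambda q_{e'}).$$
Since $(\sigma_i\cdot e)^2\le k$, we have $|\nabla q_e|\le4k$. It follows that
$$\sum_e|\nabla\chi_e|^2\le4\lambda^2k^2=o(N),\qquad\sum_e\chi_e^2q_e\le q+\frac{\log|\mathcal N|}\lambda=q+o(1).$$
Also $\sum_e|\nabla(\chi_e\varphi)|^2=|\nabla\varphi|^2+\varphi^2\sum_e|\nabla\chi_e|^2$. Apply (15) to $\chi_e\varphi$ in the direction $e$, and sum over $\mathcal N$:
$$\langle|\nabla\varphi|^2\rangle\ge N\Big(-\tfrac12\langle\varphi^2q\rangle-o(1)\Big).\tag{17}$$

Add $4/(\delta N)^2$ times (16) to $1/N$ times (17), and use (14). For large $N$,
$$32\,\mathcal E(F)\ge\langle\varphi^2Q\rangle-\frac{2\alpha}{\delta^2}-o(1),\qquad Q=\frac{|\nabla f_N|^2}{\delta^2}-\frac q2 .$$
Here $Q\ge-1/2$ everywhere, and $Q\ge\delta/4$ outside $B$. If $F(s)\ne0$ and $x\in B$, then $|x-X(s)|\ge r$. So Chebyshev's inequality gives
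$$\langle\varphi^2\mathbf 1_B\rangle=\langle F^2\mathbf 1_B\rangle\le\frac{\alpha G}{Tr^2}.$$
Neither $r$ nor $\delta$ depends on $\alpha$. For small $\alpha$ and large $N$, we conclude that $\mathcal E(F)\ge\delta/256$.

The dynamics killed on $\mathcal R$ therefore contracts in $L^2(\pi)$ at rate at least $\delta/256$. Thus
$$P_s(\mathcal R\text{ is not reached by time }t)\le\pi(s)^{-1/2}e^{-\delta t/256}.$$
Since $|m|\le4$, every configuration has $\pi(s)\ge2^{-N}e^{-8NG/T}$. At $t=KN$ the bound is below $e^{-N}$ if $K$ is large. The strong Markov property and the trapping estimate complete the proof. ∎

## 7. Conclusion

For a network with one pattern of weight $G\ge G_*$, we have proved the following.

(1) With any finite number of other patterns, of weights at most $1$, no spurious state is stable above $T_c(G)$. This value is exact if three of the weights equal $1$. With sufficiently many patterns, no choice of weights in $[1,G]$ is free of spurious states at a given lower temperature.

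(2) If the other weights all equal $1$ and $T_c<T<T_M$, the free energy $f_N$ has only the minima of the stored patterns, even at a small positive load.

(3) Under the conditions of (2), every initial configuration leads to a stored pattern or its negative within $O(N)$ sweeps. That pattern may be the heavy one, but a noisy copy of any pattern leads to that same pattern in bounded time. Below $T_c$, the worst-case time is exponential.

For $1<G<G_*$, the absence of spurious minima and the convergence bounds hold in the range $\tanh(2b)/(2b)<T<T_M$, whose lower end we do not claim to be sharp. We have not treated the boundary temperatures, estimated the largest admissible load, or shown that the order $N$ in (3) is optimal.
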